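\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Almost sure stability of linear systems subject to regenerative
switchings without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give necessary and sufficient conditions for the almost sure
stability of a linear system switched by an arbitrary regenerative
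process. No moment, boundedness, positivity or irreducibility is
assumed, and in discrete time the matrices may be singular. The
criterion consists of one integral test for each irreducible block of
the one-cycle transition matrix, together with the classical sign
condition on the Lyapunov exponent for the blocks that have a finite
logarithmic moment. It extends Erickson's test for the drift of a
random walk to arbitrary products of i.i.d.\ matrices. Two cases are
made explicit. For bounded coefficients and cycles of infinite mean
length, the upper exponential growth rate is given by a one-cycle
formula. For an irreducible finite family of independently drawn modes
with power-law sojourn densities, in which some exponentially unstable
mode has infinite mean sojourn, stability is decided by a finite
algebraic test.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Regenerative processes describe switching caused by queues, failures
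and repairs. Ogura and Martin~\cite{OM} showed that the $m$th mean
stability of a linear system switched by such a process is decided by
the expected lift of its transition matrix over one cycle; see
\cite{OP} for Markov regenerative signals. Their theorem needs bounded
cycle lengths, bounded coefficients, and either an even~$m$ or
positivity. The first requirement excludes many regenerative processes.
The busy periods of a critically loaded queue, and outages with a Pareto
tail of index at most one, do not even have a finite mean. Moments of
the state can then grow although every typical trajectory decays, and
almost sure stability is the appropriate notion.

If the transition matrix $M_0$ over one cycle satisfies
$E[\log^+\norm{M_0}]<\infty$, the state at the regeneration epochs
tends to zero exactly when the Lyapunov exponent of Furstenberg and
Kesten~\cite{FK} is negative~\cite{BP}. This is the basis of the known
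characterizations for Markov switching~\cite{BCD} and for semi-Markov
switching with finite mean sojourns~\cite{CM}. Without the moment
condition, the scalar problem was solved by Kesten~\cite{Kesten} and
Erickson~\cite{Erickson}, and the terms that account for excursions
inside a cycle were treated in \cite{GM,AIM}. Less is known for
matrices. Erhardsson~\cite{Erhardsson} extended much of \cite{GM} to
higher dimensions, but he took the convergence of the product to zero
as a hypothesis. P\'eneau~\cite{Pen1,Pen2} proved limit theorems for
heavy-tailed products under algebraic assumptions such as strong
irreducibility. We know of no earlier criterion for a general product
of independent and identically distributed (i.i.d.) matrices to tend to
zero.

The purpose of this paper is to provide such a criterion, for every
regenerative switched linear system. Roughly speaking, each irreducible
block must be able to absorb, in a finite expected number of cycles,
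the overshoot that one cycle produces in all the states driven by that
block. The criterion reveals behavior that is impossible under a moment
condition. A cascade of two stable scalar systems can be unstable, and
stability can depend on the direction of the cascade. Under power-law
switching, stability can be governed by a sum of tail indices,
regardless of the mode probabilities and of the sizes of the
eigenvalues.

Section~\ref{sec:sys} introduces the systems, and
Section~\ref{sec:main} states the results with examples. The main
theorem is proved in Section~\ref{sec:proof} and its explicit forms in
Section~\ref{sec:explicit}. Section~\ref{sec:disc} treats discrete time
and deduces a convergence test for multivariate perpetuities.

\subsection{Mathematical preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix
norm, and $\log^{\pm}x=\max(\pm\log x,0)$. The letters $c$ and $C$ stand
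for positive deterministic constants that may change from line to line.
The notation $f\asymp g$ means $cf\le g\le Cf$. The algebra of real
polynomials in a matrix $A$ is denoted by $\R[A]$.

Three standard facts will be used. First, if $M_0,M_1,\dotsc$ are
i.i.d.\ matrices with $E[\log^+\norm{M_0}]<\infty$, then
$k^{-1}\log\norm{M_{k-1}\cdots M_0}$ converges almost surely (a.s.) to
a constant in $[-\infty,\infty)$, the Lyapunov exponent~\cite{FK}.
Second, let $\xi_1,\xi_2,\dotsc$ be positive and i.i.d., let $x>0$, and
let $T$ be the first $k$ with $\xi_1+\dots+\xi_k\ge x$. Wald's identity
for the variables $\min(\xi_j,x)$ gives
\begin{equation}\label{eq:wald}
\frac{x}{E[\min(\xi_1,x)]}\le E[T]\le\frac{2x}{E[\min(\xi_1,x)]}.
\end{equation}
Third, let $f$ and $g$ be continuous semialgebraic functions on a
compact semialgebraic set. If $g$ vanishes wherever $f$ does, then
$\abs f\ge c\abs g^q$ for some $c>0$ and some positive integer $q$.
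This is the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}.

\section{Regenerative switched linear systems}\label{sec:sys}

Let $\sigma=\{\sigma_t\}_{t\ge0}$ be a regenerative process with values
in a set $\mathcal S$. This means that there are finite random times
$0=Z_0<Z_1<\dotsb$ such that the \emph{cycles}
$(R_k,\{\sigma_{Z_k+t}\}_{0\le t<R_k})$, where $R_k=Z_{k+1}-Z_k$, are
i.i.d. Given real $n\times n$ matrices $\{A_s\}_{s\in\mathcal S}$, we
consider as in \cite{OM} the system
\[
\Sigma:\ \frac{dx}{dt}=A_{\sigma_t}x(t).
\]
We require only that $A_{\sigma_t}$ be a measurable process with
locally integrable paths. Then the transition matrix $\Phi(s,t)$ from
time $s$ to time $t$ exists.

\begin{definition}
$\Sigma$ is \emph{almost surely stable} if $x(t)\to0$ a.s.\ for every
initial state, or equivalently if $\Phi(0,t)\to0$ a.s.
\end{definition}

Cycle $k$ determines a matrix and a norm on $\R^n$,
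\begin{equation}\label{eq:data}
M_k=\Phi(Z_k,Z_{k+1}),\qquad
\abs{x}_k=\max_{Z_k\le t\le Z_{k+1}}\norm{\Phi(Z_k,t)x}.
\end{equation}
For a matrix $X$ we put $\abs X_k=\max_{\norm x=1}\abs{Xx}_k$.

Let $\mathcal A$ be the algebra generated by $I$ and the support of the
law of $M_0$. A subspace is called \emph{invariant} if it is invariant
under $\mathcal A$. In a suitable basis, all the elements of
$\mathcal A$ are block upper triangular and the diagonal blocks are
irreducible, that is, have no nontrivial common invariant subspace. We
identify two diagonal blocks if they are simultaneously similar, and we
call the resulting classes the \emph{blocks} of $\Sigma$. By the
Jordan--H\"older theorem they do not depend on the basis. For each
block $b$ we fix a representative and write $Y^b$ for the corresponding
block of $Y\in\mathcal A$. The blocks of an invariant subspace or of a
quotient are defined in the same way.

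\begin{definition}
The \emph{subspace driven by} a block $b$ is the smallest invariant
subspace $V_b$ such that $b$ is not a block of $\R^n/V_b$.
\end{definition}

A smallest such subspace exists because $\R^n/(V\cap V')$ embeds in
$\R^n/V\oplus\R^n/V'$. Note that $b$ is a block of $V_b$. If
$\mathcal A$ is irreducible, there is only one block and $V_b=\R^n$.

\section{Stability characterization}\label{sec:main}

The \emph{overshoot} associated with a block $b$ is the nonnegative
random variable
\[
W_b=\log\max\{\abs x_0 : x\in V_b,\ \norm x=1\}.
\]
To measure damping separately from growth, we scale the block to a
strict contraction and set
\begin{equation}\label{eq:U}
\hat M_k=\frac{M_k^b}{e\max(1,\norm{M_k^b})},\qquad
U_b(x)=\sum_{k=0}^\infty
P\bigl(\norm{\hat M_{k-1}\cdots\hat M_0}>e^{-x}\bigr)
\end{equation}
for $x\ge0$. The \emph{damping time} $U_b(x)$ is the expected number of
cycles needed to bring the scaled product down to $e^{-x}$. It never
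exceeds $x+1$, whether or not $\Sigma$ is stable. If
$E[\log^+\norm{M_0^b}]<\infty$, we denote the Lyapunov exponent of
$\{M_k^b\}$ by $\lambda_b$. Finally we define
\[
\tau=\inf\{r\ge1:\abs{M_1M_2\cdots M_r}_0\le1/2\},
\]
in which the matrices are multiplied in reverse chronological order.
Our main result is as follows.

\begin{theorem}\label{thm:main}
For every regenerative switched linear system $\Sigma$, statements 1--4
are equivalent.
\begin{enumerate}
\item $\Sigma$ is almost surely stable.
\item There is $\delta>0$ such that
$\sup_{t\ge Z_k}\norm{\Phi(0,t)}=O(e^{-\delta k})$ a.s.
\item $E[\tau]<\infty$.
\item Every block $b$ satisfies both of the following:
\begin{enumerate}
\item[(a)] $E[U_b(W_b)]<\infty$;
\item[(b)] if $E[\log^+\norm{M_0^b}]<\infty$, then $\lambda_b<0$.
\end{enumerate}
\end{enumerate}
If these statements fail, then $P(\Phi(0,t)\to0)=0$.
\end{theorem}

When the overshoots are integrable, (a) is automatic and (b) is the
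classical criterion. In general $U_b$ involves products over many
cycles, but only its order of growth matters, and this can often be
found from a single cycle.

\begin{proposition}\label{prop:U}
Suppose that $M_0^b\ne0$ a.s.\ and that
$E[\log(\norm{M_0^b}/\norm{M_0^bv})]$ is bounded over the unit vectors
$v$. Then, for $x\ge1$,
\[
U_b(x)\asymp\frac{x}{E[\min(x,\,1+\log^-\norm{M_0^b})]}.
\]
\end{proposition}

\begin{remark}
The proposition applies to all nonvanishing $1\times1$ blocks, so that
statement~4 is explicit for triangular systems. For a scalar product,
with $W_b=\log^+\abs{M_0}$, it becomes Erickson's test~\cite{Erickson}.
Statement~3 then becomes the finiteness of the mean descending ladder
epoch \cite[Chapter~XII]{Feller}. Series of the same form as $E[\tau]$
occur in the conditions for perpetuities in \cite{GM,Erhardsson}.
\end{remark}

Statement~2 measures decay per cycle. The next theorem gives the growth
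rate per unit time when the cycles have infinite mean length. As in
Floquet's theorem, it is read off from one cycle, and no product of
matrices is needed. Put $J(x)=x/E[\min(R_0,x)]$ for $x>0$, put
$J(0)=0$, and let
\[
W(\alpha)=\max_{0\le t\le R_0}\bigl(\log\norm{\Phi(0,t)}-\alpha t\bigr),
\qquad\alpha\in\R.
\]

\begin{theorem}\label{thm:rate}
If $\{A_s\}_{s\in\mathcal S}$ is bounded and $E[R_0]=\infty$, then a.s.
\[
\limsup_{t\to\infty}\frac{\log\norm{\Phi(0,t)}}{t}
=\inf\{\alpha\in\R:E[J(W(\alpha))]<\infty\}.
\]
\end{theorem}

\begin{example}
Consider the failure-prone controller of \cite{OM}. The system matrix
is $A+BK$ while the controller works and $A$ while it does not. Let
$\alpha_1<0<\alpha_2$ be the spectral abscissas of these two matrices.
Suppose that a cycle consists of a working time $h$ followed by an
independent repair time $r$, where $P(h>t)\asymp t^{-\beta_1}$ and
$P(r>t)\asymp t^{-\beta_2}$ for $t\ge1$, with $\beta_1>0$ and
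$0<\beta_2\le1$. Then $E[J(r)]<\infty$ if and only if
$\beta_1<\beta_2$. For $\alpha>\alpha_1$ we have
$W(\alpha)\le C(1+r)$, and for $\alpha<\alpha_2$ we have
$W(\alpha)\ge(\alpha_2-\alpha)r-Ch$. By Theorem~\ref{thm:rate} the
growth rate is at most $\alpha_1$ if $\beta_1<\beta_2$, and at least
$\alpha_2$ otherwise. Hence the loop is almost surely stable exactly
when $\beta_1<\beta_2$, whichever stabilizing gain $K$ is used.
\end{example}

Theorem~\ref{thm:rate} does not decide stability when the rate is zero,
which can happen when the longest sojourns occur in marginally stable
modes. The interaction of the modes then matters. We determine it for
the following class of signals.

\begin{assumption}\label{as:power}
$\mathcal S=\{1,\dotsc,N\}$, and $\sigma$ takes a constant value $i_k$
on cycle $k$, each value having positive probability. Given $i_k=i$,
the length $R_k$ either has a density
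$f_i(t)\asymp(1+t)^{-1-\beta_i}$ on $(0,\infty)$ with $\beta_i>0$, or is
exponentially distributed, in which case we set $\beta_i=\infty$.
\end{assumption}

Under this assumption $\mathcal A$ is generated by $I,A_1,\dotsc,A_N$.
Let $\Pi_i^b$ be the spectral projection of $A_i^b$ for its eigenvalues
with nonnegative real part. We say that a word $(j_1,\dotsc,j_r)$ of
modes \emph{annihilates} $b$ if
\[
(A^b_{j_r})^{a_r}\Pi^b_{j_r}\cdots(A^b_{j_1})^{a_1}\Pi^b_{j_1}=0
\quad\text{for all }a_1,\dotsc,a_r\in\{0,\dotsc,n-1\}.
\]
The \emph{cost} of the word is $\beta_{j_1}+\dots+\beta_{j_r}$. Let
$\beta(b)$ be the least $\beta_i$ among the modes $i$ for which
$A_i|_{V_b}$ has an eigenvalue with positive real part. If there is no
such mode, let $\beta(b)=\infty$.

\begin{theorem}\label{thm:power}
Under Assumption~\ref{as:power}, $\Sigma$ is almost surely stable if
and only if every block $b$ with $\beta(b)\le1$ is annihilated by a
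word of cost less than $\beta(b)$, and every block $b$ with
$\beta(b)>1$ has $\lambda_b<0$.
\end{theorem}

Only finitely many words cost less than one. Therefore, if the family
is irreducible and some exponentially unstable mode has infinite mean
sojourn, the test is finite and involves no Lyapunov exponent.

\begin{example}
Let $\beta_3\le1$, let $v=(\sin\theta,\cos\theta)^\top$ with
$0\le\theta<\pi/2$, and let
\[
A_1=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\quad
A_2=-vv^\top,\quad
A_3=\begin{bmatrix}1&-\omega\\ \omega&1\end{bmatrix}.
\]
If $\theta=\omega=0$, there are two scalar blocks, and $\Sigma$ is
almost surely stable if and only if $\max(\beta_1,\beta_2)<\beta_3$. If
$\theta=0$ and $\omega\ne0$, the family is irreducible and a cheapest
annihilating word is $(1,2)$. The condition becomes
$\beta_1+\beta_2<\beta_3$. If $\theta>0$, the family is irreducible and
no product of $\Pi_1$ and $\Pi_2$ vanishes, so that $\Sigma$ is never
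almost surely stable.
\end{example}

\begin{example}
Let $(\beta_1,\beta_2,\beta_3)=(1/4,1/2,\infty)$ and
\[
A_1=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
A_3=\begin{bmatrix}-1&1\\0&0\end{bmatrix}.
\]
The upper block drives only the first axis. It has $\beta(b)=\infty$
and $\lambda_b<0$. The lower block has $\beta(b)=1/2$ and is
annihilated by the word $(1)$. Thus $\Sigma$ is almost surely stable,
and so are its two diagonal scalar systems. Now transpose $A_3$. The
diagonal systems do not change, but the upper block drives all of
$\R^2$ and has $\beta(b)=1/2$. No word of finite cost annihilates it,
and stability is lost.
\end{example}

\section{Proof of the main result}\label{sec:proof}

The proof uses only that the pairs $(M_k,\abs{\cdot}_k)$ are i.i.d.\
and that
\begin{equation}\label{eq:dom}
\abs x_k\ge\max(\norm x,\norm{M_kx}).
\end{equation}
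In this section we consider an arbitrary sequence of matrices and norms
with these properties. In particular $M_k$ may be singular. We extend
the sequence to an i.i.d.\ sequence indexed by $\mathbb Z$ and continue
to call its terms cycles. Put
\[
S_{j,k}=M_{k-1}\cdots M_j,\qquad S_{k,k}=I,\qquad a_k=\abs{S_{0,k}}_k.
\]
For $\Sigma$, the number $a_k$ is the maximum of $\norm{\Phi(0,t)}$
over $[Z_k,Z_{k+1}]$. Since $Z_k\to\infty$ a.s., statement~1 says that
$a_k\to0$ a.s., and statement~2 says that $a_k=O(e^{-\delta k})$ a.s.
We use them in this form.

\subsection{Backward contraction times}

Define
\[
\tau_k=\inf\{r\ge1:\abs{S_{k-r,k}}_k\le1/2\}.
\]
The sequence $\{\tau_k\}$ is stationary and ergodic, and each term has
the law of $\tau$. By \eqref{eq:dom},
\begin{equation}\label{eq:chain}
\abs{S_{i,k}}_k\le\abs{S_{j,k}}_k\,\abs{S_{i,j}}_j,\qquad i\le j\le k.
\end{equation}
The next proposition proves the equivalence of statements 1--3 and the
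last assertion of Theorem~\ref{thm:main}. It adapts the duality argument
for ladder epochs \cite[Chapter~XII]{Feller}. The ladder epochs of a
matrix product need not form a renewal process, but a one-sided
inclusion is enough.

\begin{proposition}\label{prop:ladder}
If $P(a_k\to0)>0$, then $E[\tau]<\infty$. If $E[\tau]<\infty$, then
there is $\delta>0$ such that $a_k=O(e^{-\delta k})$ a.s.
\end{proposition}

\begin{proof}
Let $\mathcal R_j=\{k>j:\tau_k>k-j\}$. The event $k\in\mathcal R_j$
depends only on the cycles $j,\dotsc,k$, and
\[
E[\#\mathcal R_0]=\sum_{k\ge1}P(\tau>k)=E[\tau]-1.
\]
Every $k\in\mathcal R_0$ has $a_k>1/2$. Hence, if $P(a_k\to0)>0$, there
is $r$ such that $\theta=P(\#\mathcal R_0\ge r)<1$. For $l\ge1$, the
$l$th element $\kappa$ of $\mathcal R_0$ is a stopping time. Every
element of $\mathcal R_0$ larger than $\kappa+1$ belongs to
$\mathcal R_{\kappa+1}$, whose cardinality depends only on the cycles
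after $\kappa$. Therefore
\[
P(\#\mathcal R_0\ge l+1+r)\le\theta\,P(\#\mathcal R_0\ge l).
\]
So $\#\mathcal R_0$ has a geometric tail, and $E[\tau]<\infty$.

Now assume $E[\tau]<\infty$. By the Borel--Cantelli lemma there is a
random $k_*\ge1$ such that $\tau_j\le j$ for $j\ge k_*$. Starting from
$k$, apply the map $j\mapsto j-\tau_j$ until the index falls below
$k_*$. If this takes $l$ steps, then \eqref{eq:chain} gives
$a_k\le2^{-l}\max_{0\le j<k_*}a_j$. Choose $L$ with
$E[\tau1_{\{\tau>L\}}]<1/2$. By the ergodic theorem, for all large $k$,
\[
k-k_*\le Ll+\sum_{j=1}^k\tau_j1_{\{\tau_j>L\}}\le Ll+k/2.
\]
Thus we can take $\delta=(\log2)/(2L)$.
\end{proof}

\subsection{Damping in one block}

Fix a block $b$, write $U=U_b$, and put
\[
G_{j,k}=-\log\norm{\hat M_{k-1}\cdots\hat M_j}\in[k-j,\infty],\qquad
w_k=1+\log^+\norm{M_k^b}.
\]
Then $G_{i,k}\ge G_{i,j}+G_{j,k}$ for $i\le j\le k$, and
\begin{equation}\label{eq:split}
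\log\norm{S_{0,k}^b}=\sum_{j=0}^{k-1}w_j-G_{0,k}.
\end{equation}
Since $G_{j,k}$ increases with the interval,
$U(x)=\sum_{k\ge0}P(G_{0,k}<x)$ is the mean of the first $k\ge0$ with
$G_{0,k}\ge x$. It is also the mean of the first $k\ge0$ with
$G_{-k,0}\ge x$. The function $U$ is nondecreasing and $U(0)=0$.
Restarting at passage times, and using the law of large numbers for the
second inequality, we obtain
\begin{equation}\label{eq:sub}
U(x+y)\le U(x)+U(y),\qquad
\liminf_{k\to\infty}\frac{G_{0,k}}k\ge\sup_{x>0}\frac{x}{U(x)}
\quad\text{a.s.}
\end{equation}
For additive $G$, the next lemma is due to Kesten and
Erickson~\cite{Kesten,Erickson}.

\begin{lemma}\label{lem:absorb}
Suppose that $\inf_{x>0}U(x)/x=0$. Let $y_k\in[0,\infty)$ be a fixed
measurable function of cycle $k$ with $E[U(y_0)]<\infty$. Then
$\sum_{j=0}^{k-1}y_j=o(G_{0,k})$ a.s.
\end{lemma}

\begin{proof}
Fix a positive integer $K$, and choose $L$ so large that
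$z_j=Ky_j1_{\{y_j>L\}}$ satisfies $\theta=E[U(z_0)]<1$. For an integer
$t$ let $t_0=t$ and $t_1=t-1$. For $l\ge1$ let $t_{l+1}$ be the largest
integer $s\le t_l$ with
\[
G_{s,t_l}\ge\sum_{t_l\le j<t_{l-1}}z_j.
\]
The numbers $t-t_l$ are stopping times for the cycles read in the order
$t-1,t-2,\dotsc$. Independence, subadditivity and Wald's identity give
\[
E[t_l-t_{l+1}]=E\Bigl[U\Bigl(\sum_{t_l\le j<t_{l-1}}z_j\Bigr)\Bigr]
\le\theta\,E[t_{l-1}-t_l].
\]
Hence $t_l$ is eventually equal to $t-\nu_t$, where the variables
$\nu_t\ge1$ are identically distributed and integrable. Adding the
defining inequalities, we get
$G_{t-\nu_t,t}\ge\sum_{t-\nu_t\le j<t}z_j$.

Almost surely $\nu_t\le t$ for all $t\ge t_*$, for some random $t_*$.
Iterating $t\mapsto t-\nu_t$ from $k$ shows that
$\sum_{0\le j<k}z_j\le G_{0,k}+\sum_{0\le j<t_*}z_j$. Therefore
\[
\sum_{j=0}^{k-1}y_j\le Lk+G_{0,k}/K+O(1).
\]
By \eqref{eq:sub} we have $k=o(G_{0,k})$. Since $K$ is arbitrary, the
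lemma follows.
\end{proof}

The next lemma shows that an observation of $V_b$ detects the block $b$
after a bounded number of cycles. The estimate loses a power, which is
harmless because $U$ is subadditive.

\begin{lemma}\label{lem:escape}
There are positive integers $d,q$ and a number $\eta\in(0,1)$ with the
following property. Let $\ell$ be a row vector with
$\norm{\ell|_{V_b}}=1$, and let $Y\in\mathcal A$ with $\norm Y\le1$.
Then for some $j\in\{0,\dotsc,d\}$, with probability at least $\eta$,
\[
\norm{M_1},\dotsc,\norm{M_j}\le1/\eta
\quad\text{and}\quad
\norm{\ell M_1\cdots M_jY}\ge\eta\norm{Y^b}^q.
\]
\end{lemma}

\begin{proof}
Choose a basis $g_1,\dotsc,g_p$ of $\mathcal A$ consisting of products,
possibly empty, of matrices in the support of $M_0$. Let $d$ bound
their lengths, and put $h(\ell,Y)=\max_a\norm{\ell g_aY|_{V_b}}$. This
depends on $\ell$ only through $\ell|_{V_b}$.

Suppose that $h(\ell,Y)=0$. Then $Y$ maps $V_b$ into
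$\{x\in V_b:\ell\mathcal Ax=0\}$, a proper invariant subspace of $V_b$.
Let $V'$ be a maximal proper invariant subspace of $V_b$ containing it.
By the minimality of $V_b$, the irreducible quotient $V_b/V'$ is the
block $b$. Hence $Y^b=0$. The {\L}ojasiewicz inequality now yields
$h(\ell,Y)\ge c\norm{Y^b}^q$, uniformly in $\ell$ and $Y$.

The linear map $g\mapsto\ell gY|_{V_b}$ on $\mathcal A$ has norm at most
$Ch(\ell,Y)$. Thus $\norm{\ell gY}\ge h(\ell,Y)/2$ for every
$g\in\mathcal A$ within distance $1/(2C)$ of the maximizing $g_a$. If
$g_a$ has length $j$, then with positive probability $M_1,\dotsc,M_j$
are so close to its factors that their product is such a $g$. As there
are finitely many $g_a$, a single $\eta$ serves for all of them.
\end{proof}

\subsection{Proof of the block criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:ladder}, it remains to compare statement~4
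with the others.

[1, 2, 3 $\Rightarrow$ 4]: Condition (b) follows from statement~2. To
prove (a), choose $K\ge1$ with
$P(\sup_{k\ge0}\norm{S_{0,k}}\le K)\ge3/4$. Condition on cycle $0$, and
suppose that $W=W_b>0$. By taking a supporting functional of
$\abs\cdot_0$ at a vector that attains $W$, we find a row vector $\ell$
with $\norm{\ell|_{V_b}}=1$ and $\abs x_0\ge e^W\abs{\ell x}$ for all
$x\in\R^n$.

Put $y=W/(2q)$, and let $r\ge0$ be the largest integer with
$P(G_{1,r+1}<y)\ge1/2$. Independent trials of $r+1$ cycles each show
that $U(y)\le2(r+1)$. Let $M_1',\dotsc,M_r'$ be new independent copies
of $M_1$, and let $Y=M_1'\cdots M_r'$. With probability at least $1/4$,
\[
\norm{Y^b}\ge e^{-y}\quad\text{and}\quad
\norm{M_i'\cdots M_r'}\le K\ \text{ for all }i.
\]
Apply Lemma~\ref{lem:escape} to $Y/K$. It follows that, for some
$j\le d$ depending only on cycle $0$, the following event has
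conditional probability at least $\eta'=\eta/(4d+4)$: the product
$X=M_1\cdots M_jM_1'\cdots M_r'$ satisfies
\[
\abs X_0\ge\eta K^{1-q}e^{W-qy}=\eta K^{1-q}e^{W/2},
\]
and every final segment of this product has norm at most $K\eta^{-d}$.
On this event every initial segment $X'$ satisfies
$\abs{X'}_0\ge\eta^{d+1}K^{-q}e^{W/2}$. This exceeds $1/2$ as soon as
$W$ exceeds a fixed constant. For such $W$ we conclude that
\[
E[\tau\mid\text{cycle }0]\ge\eta'(r+1)\ge\frac{\eta'}2U(y)
\ge\frac{\eta'}{4q}U(W).
\]
Since $E[\tau]<\infty$, this proves (a).

[4 $\Rightarrow$ 1]: We first show that for each block $b$ there is
$\varepsilon>0$ with
\begin{equation}\label{eq:block}
\norm{S^b_{0,k}}=O(e^{-\varepsilon G_{0,k}})\quad\text{a.s.}
\end{equation}
By \eqref{eq:split}, it suffices to have
$\sum_{j=0}^{k-1}w_j\le(1-\varepsilon)G_{0,k}$ for large $k$. If
$E[w_0]<\infty$, this holds because
$G_{0,k}/k\to E[w_0]-\lambda_b>E[w_0]$ by (b). Suppose that
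$E[w_0]=\infty$. Since $b$ is a block of $V_b$, we have $w_0\le W_b+C$,
and (a) gives $E[U(w_0)]<\infty$. This forces $\inf_{x>0}U(x)/x=0$, and
Lemma~\ref{lem:absorb} applies.

We now prove, by induction on $\dim V$, that statement~1 holds for the
restriction of the cycles to every invariant subspace $V$. This is
clear if $V=\{0\}$. It follows from the induction hypothesis if $V$ is
a sum of smaller invariant subspaces. In the remaining case the sum
$V'$ of all proper invariant subspaces of $V$ is proper, and $V/V'$ is
a block $b$. We claim that $V\subset V_b$. Otherwise
$V\cap V_b\subset V'$, and $b$ would be a block of $V/(V\cap V_b)$. But
this quotient embeds in $\R^n/V_b$, contradicting the definition of
$V_b$.

Restrict all matrices and norms to $V$, and let $W_k$ be the copy of
$W_b$ given by cycle $k$. Then $\abs x_k\le e^{W_k}\norm x$ on $V$. Let
$S'_{j,k}$ be the restriction of $S_{j,k}$ to $V'$. Expanding the block
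triangular product gives
\begin{equation}\label{eq:cascade}
\abs{S_{0,k}}_k\le\abs{S'_{0,k}}_k+Ce^{W_k}\norm{S^b_{0,k}}
+C\sum_{j=1}^k\abs{S'_{j,k}}_k\,e^{W_{j-1}}\norm{S^b_{0,j-1}}.
\end{equation}
The first term tends to zero by the induction hypothesis. By
Proposition~\ref{prop:ladder}, the contraction times $\tau_t'$ of the
restriction to $V'$ are therefore integrable. (If $V'=\{0\}$, we take
$\tau_t'=1$.) Put
\[
p(t)=t-\tau_t',\qquad H_t=\sum_{i=p(t)}^tW_i.
\]
Then $p(t)\to\infty$ a.s. Subadditivity, Wald's identity in reversed
time, and (a) give
\[
E[U(H_0)]\le E[\tau_0'+1]\,E[U(W_b)]<\infty.
\]
The event $\tau_t'=r$, and the value of $H_t$ on it, depend only on the
cycles $t-r,\dotsc,t$. For $r\le t$ these cycles are independent of
$G_{0,t-r}$. Summing over $r$ and $t$, we obtain
\[
\sum_{t\ge1}P\bigl(p(t)\ge0,\ G_{0,p(t)}<2H_t/\varepsilon\bigr)
=E[U(2H_0/\varepsilon)]<\infty.
\]
Hence $H_t\le\varepsilon G_{0,p(t)}/2$ for all large $t$, a.s. Together
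with \eqref{eq:block} and $G_{0,i}\ge i$, this gives an a.s.\ finite
random variable $\Gamma$ such that
\begin{equation}\label{eq:Gamma}
e^{H_t}\norm{S^b_{0,i}}\le\Gamma e^{-\varepsilon i/2}
\quad\text{whenever }\max(0,p(t))\le i\le t.
\end{equation}
Taking $i=t=k$, we see that the second term of \eqref{eq:cascade} tends
to zero.

For the third term let $k_0=k$ and $k_{l+1}=p(k_l)$. Given
$1\le j\le k$, define $l=l(j,k)$ by $k_{l+1}<j\le k_l$. By
\eqref{eq:chain},
\[
\abs{S'_{j,k}}_k\,e^{W_{j-1}}
\le2^{-l}\abs{S'_{j,k_l}}_{k_l}\,e^{W_{j-1}}\le2^{-l}e^{H_{k_l}}.
\]
By \eqref{eq:Gamma}, the sum in \eqref{eq:cascade} is thus at most
$\Gamma\sum_{j=1}^k2^{-l(j,k)}e^{-\varepsilon(j-1)/2}$. Since
$p(t)\to\infty$, we have $l(j,k)\to\infty$ as $k\to\infty$ for each
fixed $j$. The sum tends to zero by dominated convergence, and the
induction is complete.
\end{proof}

\section{Proof of the explicit tests}\label{sec:explicit}

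\begin{proof}[Proof of Proposition~\ref{prop:U}]
Put $\xi_j=1+\log^-\norm{M_j^b}$. By \eqref{eq:split},
\[
G_{0,k}=\sum_{j=0}^{k-1}\xi_j+\Delta,\qquad
\Delta=\sum_{j=0}^{k-1}\log\norm{M_j^b}-\log\norm{S^b_{0,k}}\ge0.
\]
The upper bound on $U_b$ follows from \eqref{eq:wald}. Following the
trajectory of one unit vector shows that $E[\Delta]\le Ck$. Hence, for
$x\ge1$,
\[
P(G_{0,k}\ge x)\le E[\min(G_{0,k},x)]/x\le Ck\,E[\min(\xi_0,x)]/x.
\]
Summing $P(G_{0,k}<x)$ over those $k\ge0$ for which the right-hand side
is at most $1/2$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply the construction \eqref{eq:U} to the scalars $e^{-R_k}$. Then
$G_{0,k}=Z_k+k$, and $G_{0,k}/Z_k\to1$ a.s.\ because $E[R_0]=\infty$.
By \eqref{eq:wald} we have $U(x)\asymp J(x)$ for $x\ge1$, and so
$U(x)=o(x)$.

Suppose that $E[J(W(\alpha))]<\infty$, and let $y_k$ be the copy of
$W(\alpha)$ given by cycle $k$. Lemma~\ref{lem:absorb} gives
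$\sum_{j=0}^{k-1}y_j=o(Z_k)$. Also $y_k=o(Z_k)$, since
$\sum_kP(G_{0,k}<Ky_k)=E[U(Ky_0)]<\infty$ for every $K$. Thus, for
$Z_k\le t\le Z_{k+1}$,
\[
\log\norm{\Phi(0,t)}-\alpha t\le\sum_{j=0}^ky_j=o(t),
\]
and the upper limit in the theorem is at most $\alpha$ a.s.

Conversely, suppose that the upper limit is less than $\alpha$ with
positive probability. By Proposition~\ref{prop:ladder}, the system with
coefficients $A_s-\alpha I$ has $E[\tau]<\infty$. Its cycle matrices
satisfy $\norm{M_k^{-1}}\le e^{CR_k}$ with $C\ge1$, so that
\[
\log\abs{M_1\cdots M_r}_0\ge W(\alpha)-C(R_1+\dots+R_r).
\]
Hence $R_1+\dots+R_\tau\ge W(\alpha)/C$. By \eqref{eq:wald},
$E[J(W(\alpha))]\le C\,E[\tau]<\infty$. Since $J(W(\alpha))$ is
nonincreasing in $\alpha$, these two implications for rational $\alpha$
prove the theorem.
\end{proof}

Theorem~\ref{thm:power} requires a lower bound on the damping time that
loses no logarithmic factor. The proof rests on the fact that a large
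cancellation needs several long sojourns close to each other. A related
principle underlies~\cite{Pen2}.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:power}, suppose that $\beta=\beta(b)\le1$ and
that no word of cost less than $\beta$ annihilates $b$. Put
$D(x)=1+\int_1^xt^{-\beta}\,dt$. Then $U_b(x)\ge cx/D(x)$ for $x\ge1$.
\end{lemma}

\begin{proof}
We work in the block $b$ and omit the superscript. Fix $k\ge1$ and let
\[
F=\max_{s\in[0,1]^k}
\bigl\lVert e^{A_{i_{k-1}}(\lfloor R_{k-1}\rfloor+s_{k-1})}\cdots
e^{A_{i_0}(\lfloor R_0\rfloor+s_0)}\bigr\rVert.
\]
Then $\Delta=\log F-\log\norm{S_{0,k}}$ is nonnegative.

\emph{Step 1: $E[\Delta]\le Ck$.} The functions
$\phi(s)=u^\top e^{A_is}v$ lie in a finite-dimensional space of entire
functions. On the nonzero elements of this space,
$\int_0^1\log\abs{\phi(s)}\,ds$ is finite and continuous in $\phi$.
Indeed, the zeros near $[0,1]$ vary continuously and can be factored
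out, and $\int_0^1\log\abs{s-z}\,ds$ is continuous in $z$. By
compactness and homogeneity,
\[
\int_0^1\log\frac{\max_{[0,1]}\abs\phi}{\abs{\phi(s)}}\,ds\le C.
\]
Given the modes and the integer parts $\lfloor R_j\rfloor$, the
fractional parts of the $R_j$ are independent and have uniformly
bounded densities. Replace the variables $s_j$ in $F$, one at a time,
by these fractional parts. Before replacing $s_j$, freeze the other
remaining variables and two unit vectors $u,v$ at values that attain
the current maximum. These values do not depend on the fractional part
of $R_j$. So each replacement lowers the logarithm of the maximum by at
most $C$ in expectation.

\emph{Step 2: a lower bound for $F$.} The matrices $e^{A_is}$ with
$0\le s\le1$ span $\R[A_i]$. By multilinearity, any matrices
$X_j\in\R[A_{i_j}]$ satisfy
\begin{equation}\label{eq:multi}
\norm{X_{k-1}\cdots X_0}\le C^kF\prod_{j=0}^{k-1}
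\norm{e^{-A_{i_j}\lfloor R_j\rfloor}X_j}.
\end{equation}
We now choose the $X_j$. Divide $0,\dotsc,k-1$ into consecutive groups
of $nN$ indices and a remainder. Call a group a \emph{link} if its
modes are $1,\dotsc,N$ repeated $n$ times and all its cycle lengths are
less than one. The groups are links independently, with a fixed
positive probability. The links cut the other indices into intervals,
which we call \emph{stretches}. Call an index $j$ \emph{free} if it
lies in a stretch and the sum of $\beta_{i_l}$, taken over the indices
$l$ of that stretch with $R_l\ge R_j$, is less than $\beta$.

The modes at the free indices of a stretch form a word of cost less
than $\beta$, as one sees by considering a free index with the smallest
$R_j$. There are finitely many such words, and none annihilates $b$. We
can therefore take $X_j=A_{i_j}^{a_j}\Pi_{i_j}$ with $0\le a_j<n$ at
the free indices, and $X_j=I$ at the other indices of the stretch, in
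such a way that the product over the stretch has norm at least $c$.

By irreducibility, the images of any nonzero vector under the products
of at most $n$ matrices $A_i$ span the space of the block. By
compactness, for any square matrices $X$ and $Y$, one such product $g$
satisfies $\norm{XgY}\ge c\norm X\norm Y$. Every such $g$ can be formed
on a link by choosing $X_j\in\{I,A_{i_j}\}$. Treating the links in
succession, we achieve $\norm{X_{k-1}\cdots X_0}\ge c^k$.

The mode at a free index has $\beta_{i_j}<\beta$, and hence has no
eigenvalue with positive real part. Both $\norm{M_j}$ and the $j$th
factor on the right of \eqref{eq:multi} are then at most $C(1+R_j)^n$.
At any other index they are at most $Ce^{CR_j}$. Let $\xi_j=0$ if $j$
is free, and $\xi_j=R_j$ otherwise. From \eqref{eq:split} and
\eqref{eq:multi} we obtain
\begin{equation}\label{eq:Gbound}
G_{0,k}\le\Delta+C\sum_{j=0}^{k-1}\bigl(\xi_j+\log(2+R_j)\bigr).
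\end{equation}

\emph{Step 3: the tail of $\xi_j$.} Let $x\ge1$ and
$r_0=\lceil\beta/\min_i\beta_i\rceil$. If $\xi_j>x$, then $j$ lies in a
stretch. This stretch contains a set of at most $r_0$ indices,
including $j$, whose cycle lengths exceed $x$ and whose modes have
total cost at least $\beta$. For a fixed set of indices, these
conditions on lengths and modes have probability at most $Cx^{-\beta}$.
If the set has diameter $d$, then at least $d/(nN)-r_0-2$ groups lie
between its extreme points without meeting it. None of them can be a
link, which is an independent event of probability at most $Ce^{-cd}$.
There are at most $C(1+d)^{r_0}$ such sets of diameter $d$. Summing
over $d$ gives $P(\xi_j>x)\le Cx^{-\beta}$, and so
$E[\min(\xi_j,x)]\le CD(x)$.

Since $\log(2+R_j)$ is integrable, Step~1 and \eqref{eq:Gbound} give
$P(G_{0,k}\ge x)\le CkD(x)/x$. Thus $P(G_{0,k}<x)\ge1/2$ for
$0\le k\le x/(2CD(x))$, which proves the lemma.
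\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We evaluate (a) and (b) of Theorem~\ref{thm:main} for a block $b$. If
$A_{i_0}|_{V_b}$ has an eigenvalue with positive real part, then
$cR_0\le W_b\le CR_0$. Otherwise $W_b\le C\log(2+R_0)$. Consequently,
if $\beta(b)>1$, then $W_b$ is integrable, (a) holds, and (b) says that
$\lambda_b<0$.

Now let $\beta=\beta(b)\le1$. Suppose that a word $(j_1,\dotsc,j_r)$ of
cost $\gamma<\beta$ annihilates $b$. None of its modes has an
eigenvalue with positive real part in the block. For $x\ge1$, with
probability at least $cx^{-\gamma}$, a given run of $r$ cycles spells
this word with all lengths in $[x,2x]$. Split each factor as
\[
e^{A_i^bt}=e^{A_i^bt}\Pi_i^b+e^{A_i^bt}(I-\Pi_i^b).
\]
The product of the first summands vanishes. The first summands grow at
most polynomially and the second ones decay exponentially. So the
product over the run has norm at most $Ce^{-cx}$. Independent trials
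give $U_b(x)\le Cx^\gamma$ for $x\ge1$. As $\gamma<\beta$, condition
(a) holds. Moreover $G_{0,k}/k\to\infty$ by \eqref{eq:sub}, so that
$\lambda_b=-\infty$ whenever it is defined. Thus (b) holds as well.

Suppose finally that no such word exists. Lemma~\ref{lem:lower},
applied on the event that cycle $0$ is in a mode attaining $\beta(b)$,
gives
\[
E[U_b(W_b)]\ge c\int_1^\infty\frac{t}{D(t)}\,t^{-1-\beta}\,dt
=c\int_1^\infty\frac{D'(t)}{D(t)}\,dt=\infty,
\]
because $D$ is unbounded. Hence (a) fails.
\end{proof}

\section{Discrete-time case}\label{sec:disc}

Let $\sigma$ be a regenerative process on the nonnegative integers, and
consider
\[
\Sigma_d:\ x(t+1)=A_{\sigma_t}x(t)
\]
with arbitrary, possibly singular, real matrices $A_s$. Define $M_k$
and $\abs\cdot_k$ by \eqref{eq:data}, with $t$ ranging over integers.
These pairs are i.i.d.\ and satisfy \eqref{eq:dom}, so
Section~\ref{sec:proof} also proves the following.

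\begin{theorem}
Theorem~\ref{thm:main} holds for $\Sigma_d$. In particular, a product
$M_{k-1}\cdots M_0$ of arbitrary i.i.d.\ real square matrices tends to
zero a.s.\ if and only if statement~4 holds with
$W_b=\log^+\norm{M_0|_{V_b}}$.
\end{theorem}

The freedom to choose the norms also lets us treat additive
disturbances. Let $(F_k,Q_k)\in\R^{n\times n}\times\R^n$ be i.i.d. The
steady state of $x(k+1)=F_kx(k)+Q_k$ is represented in law by the
perpetuity
\begin{equation}\label{eq:perp}
\sum_{k=0}^\infty F_0\cdots F_{k-1}Q_k,
\end{equation}
provided that this series converges. By passing to a subspace, we may
assume that no proper subspace is a.s.\ invariant under $F_0$ and a.s.\
contains $Q_0$. The next corollary extends the integral test of Goldie
and Maller~\cite{GM} for almost sure convergence to every dimension.

\begin{corollary}
Under this normalization, the series \eqref{eq:perp} converges a.s.\ if
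and only if statement~4 of Theorem~\ref{thm:main} holds for
\[
M_k=F_k^\top,\qquad
\abs x_k=\max(\norm x,\norm{F_k^\top x},\abs{Q_k^\top x}).
\]
\end{corollary}

\begin{proof}
The $k$th term of the series has norm
$\norm{Q_k^\top S_{0,k}}\le a_k$, so sufficiency follows from
statement~2. Conversely, suppose that $Q_k^\top S_{0,k}\to0$ a.s. By
the normalization, the supports of the first $n$ terms of
\eqref{eq:perp} span $\R^n$. By compactness there is $c>0$ such that,
for every unit vector $x$,
\[
P\Bigl(\max_{0\le j<n}\abs{Q_j^\top S_{0,j}x}>c\Bigr)\ge c.
\]
Fix $\varepsilon>0$ and an integer $L$. Whenever $k\ge L$ and
$\norm{S_{0,k}}>\varepsilon$, the event
$\sup_{j\ge L}\norm{Q_j^\top S_{0,j}}>c\varepsilon$ has conditional
probability at least $c$, given the first $k$ cycles. By L\'evy's
zero--one law, this event occurs for every $L$, a.s.\ on
$\{\limsup_k\norm{S_{0,k}}>\varepsilon\}$. The latter event therefore
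has probability zero. Hence $S_{0,k}\to0$ and $a_k\to0$ a.s., which
implies statement~4.
\end{proof}

\section{Conclusion}

We characterized the almost sure stability of regenerative switched
linear systems, in continuous and discrete time, without moment or
structural assumptions. The proof passed through the mean contraction
time of the reversed product and led to one integral test for each
irreducible block. Lyapunov exponents remain in the criterion only for
blocks with a finite logarithmic moment. For bounded coefficients and
cycles of infinite mean length we obtained a one-cycle formula for the
upper growth rate. For independently drawn modes with power-law or
exponential sojourns, we reduced the integral tests to the vanishing of
finitely many matrix products.

\end{document}
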